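# On Collapses of Learnability in the Polynomial Hierarchy: A Relativization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajgopal and Santhanam (RANDOM 2021) asked whether efficient learnability of $\mathsf{NP/poly}$ extends to $\mathsf{PH/poly}$, and whether relativization obstructs even the step to $\Sigma_2/\mathsf{poly}$. We study this question at every level $k\ge1$ of the polynomial hierarchy.

1. (Collapses) In every relativized world, a polynomial-time agnostic learner for $\Sigma_k/\mathsf{poly}$, over the uniform distribution or over samplable distributions, yields one for concepts making $O(\log n)$ adaptive $\Sigma_k$ queries.
2. (A Matching Barrier) Relative to an oracle, $\Sigma_k/\mathsf{poly}$ is agnostically learnable in polynomial time from random examples over samplable distributions. Yet for every efficiently computable, polynomially bounded $q=\omega(\log n)$, some language in $\mathsf P^{\Sigma_k[q]}$ is not weakly learnable in polynomial time over the uniform distribution, even with membership queries.
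3. (Exponential Hardness) Relative to the same oracle, weakly learning some language in $\mathsf P^{\Sigma_k}$ takes time $2^{\Omega(n)}$.

This establishes the barrier they asked for, for uniform and samplable distributions. For distribution-free learning the collapse holds, by boosting.

## 1 Introduction

If one level of the polynomial hierarchy can be learned, can the next? The analogous question for deciding languages is easy: we replace the innermost quantifier by an efficient algorithm and repeat. A learner only supplies an approximation, and the next quantifier may single out exactly the points where it is wrong.

Rajgopal and Santhanam [5] showed that learnability of $\mathsf{PSPACE/poly}$ or $\mathsf{EXP/poly}$ has strong structural consequences, even over the uniform distribution. They left two questions about the analogous structure inside the hierarchy. Does learnability of $\mathsf{NP/poly}$ imply that of $\mathsf{PH/poly}$? Can one rule out a relativizing proof that it implies learnability of $\Sigma_2/\mathsf{poly}$?

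We write $\mathsf P^{\Sigma_k[q]}$ for polynomial time with at most $q(n)$ adaptive queries to a $\Sigma_k$ language. In a relativized world, concepts, samplers, learners and hypotheses all have access to the oracle. Other definitions are in Appendix A.

### 1.1 Collapses for Learnability

Two collapses follow from standard arguments.

▶ **Proposition 1.1.** *The following hold relative to every oracle.*

1. *If $\Sigma_k/\mathsf{poly}$ is agnostically learnable in polynomial time over the uniform distribution, then $\mathsf P^{\Sigma_k[q]}/\mathsf{poly}$ is agnostically learnable over it in polynomial time multiplied by $2^{O(q)}$. The same holds for samplable distributions.*
2. *If $\mathsf{NP/poly}$ is PAC-learnable in polynomial time over arbitrary distributions, then so is $\mathsf{PH/poly}$.*

The second item is a direct consequence of Schapire's theorem [8]. It shows that the questions of [5] have content only for restricted distributions.

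### 1.2 Barriers for Collapsing Learnability

Our main result is that the first item cannot be extended, in polynomial time and by a relativizing proof, to superlogarithmically many queries.

▶ **Theorem 1.2.** *For every $k\ge1$ and $0<\eta<1$, there are $\gamma>0$ and an oracle relative to which the following hold.*

1. *$\Sigma_k/\mathsf{poly}$ is agnostically learnable in polynomial time from random examples over samplable distributions.*
2. *Let $q(n)=\omega(\log n)$ be polynomially bounded and computable in time $\mathsf{poly}(n)$, and put*
$$\sigma(n)=\min\left\{n^{\gamma (q(n)/\log n)^{1-\eta}},\ 2^{n/5}\right\}.$$
*There is $L\in\mathsf P^{\Sigma_k[q]}$ such that, for all large $n$, no circuit of size at most $\sigma(n)$ agrees with $L$ on more than a $1/2+1/\sigma(n)$ fraction of $\{0,1\}^n$.*

The second item excludes good hypotheses altogether, so it applies to learners with membership queries. Taking $q$ to be a large polynomial gives the following.

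▶ **Corollary 1.3.** *For every $k\ge 1$, relative to some oracle, $\Sigma_k/\mathsf{poly}$ is learnable in polynomial time over the uniform distribution from random examples, while a language in $\mathsf P^{\Sigma_k}\subseteq\Sigma_{k+1}\cap\Pi_{k+1}$ is not weakly learnable over it in time $2^{n/5}$, even with membership queries.*

The case $k=1$ is the barrier requested in [5]. The closest earlier results are these.

- Impagliazzo [4] constructs an oracle with $\mathsf{DistNP}\subseteq\mathsf{AvgP}$ and a $\Sigma_2$ problem that is hard on average. That easiness statement concerns uniform machines, whereas a learner must handle every advice string, including advice that depends on the oracle. Theorem 1.2 handles such advice, holds at every level, and places the hard problem just above $\mathsf P^{\Sigma_k[O(\log n)]}$. His algorithms are errorless, which we do not claim for ours.
- Hirahara and Nanashima [3] learn $\mathsf{P/poly}$ agnostically over samplable distributions when $\mathsf{DistNP}\subseteq\mathsf{AvgP}$. Their oracle makes all of $\mathsf{PH}$ easy on average.
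- Håstad [2] and Rossman, Servedio and Tan [7] prove worst-case and average-case depth hierarchies, which separate the levels of $\mathsf{PH}$ relative to oracles. These results do not make the lower level easy.
- Schuler and Watanabe [9] identified the difference between parallel and adaptive $\mathsf{NP}$ queries as central to the average-case complexity of optimization.

**Overview of the techniques.** As in [4, 3], the oracle consists of a random set $F$ and helpers at doubly exponentially growing lengths. Our $j$-th helper decides $\mathsf{PSPACE}$ relative to an imitation $F_j$ of $F$. We show that *every* small $\Sigma_k$-circuit behaves almost identically on $F$ and $F_j$, once polynomially many bits of $F_j$ are corrected. These corrections absorb the advice, in the spirit of presampling [10]. The learner uses the helper to search over circuits and corrections.

The hard language performs a sequence of binary searches for geometrically distributed keys. The imitation erases the information stored exactly at those keys. Our main new tool (Lemma 3.1) says that narrow monotone DNFs rarely notice when all but a few keys are decreased by one. Its failure probability is exponentially small, which permits a union bound over advice. Keys for different scales are interleaved, so that knowing one key exposes only polynomially many erased bits. Finally, Sipser-type trees and a switching lemma lift the argument to level $k$, following the approach of [2, 7].

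### 1.3 Further Discussion

**Robustness.** Relative to our oracle, $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, so $\mathsf{NP/poly}$ is not learnable over arbitrary distributions. Thus the equivalence of uniform-distribution and distribution-free learning, proved in [5] for $\mathsf{PSPACE/poly}$, has no relativizing analogue for any $\Sigma_k/\mathsf{poly}$ with $k\ge1$.

**Open Questions.** The results of [5] use arithmetization, and our barrier covers only relativizing proofs. Is there an algebrization barrier? Also, the threshold for polynomial time is sharp, but above it the bounds differ by the exponent $1-\eta$. Can $\eta$ be removed?

## 2 Collapses for Learnability

**Proof of Proposition 1.1.** For the first item, fix a concept $f$ making $q$ queries. For each $\alpha\in\{0,1\}^{<q}$, consider the predicate "the query asked on input $x$ after answers $\alpha$ is accepted". It has a polynomial-size $\Sigma_k$-circuit. The learner's guarantee shows that an ordinary circuit of size polynomial in the concept size, $2^q$ and $1/\varepsilon$ approximates it within $\varepsilon/2^{q+1}$ over the example distribution.

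Combining these circuits approximates $f$ within $\varepsilon/2$. It now suffices to run the agnostic learner with the size of the combined circuit as its size bound, and accuracy $\varepsilon/2$.

For the second item, boosting to error below $2^{-n}$ gives $\mathsf{NP}\subseteq\mathsf{P/poly}$ ([8]; see also [5, Section 1.4]). Hence $\mathsf{PH/poly}=\mathsf{NP/poly}$. Both arguments relativize. ◀

## 3 Stability of Threshold DNFs

A *threshold DNF of width $w$* is a finite disjunction of terms, each a conjunction of at most $w$ conditions $\tau_b\ge\alpha$ with $\alpha$ an integer. For a set $J$ of indices, $\tau^J$ is obtained from $\tau$ by subtracting $1$ from every coordinate outside $J$.

▶ **Lemma 3.1.** *Let $\tau$ have finitely many independent coordinates, with $\Pr[\tau_b=a]=p(1-p)^a$ for $a\ge0$. Let $(g_r)$ be a finite family of threshold DNFs of width $w$. For every $\varepsilon>0$ and integer $B\ge1$, except with probability $\left(p(wB+1)^2/\varepsilon\right)^B$, there is $J$ with $|J|\le wB$ such that*
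$$\Pr_r[g_r(\tau)\ne g_r(\tau^J)]\le\varepsilon.$$

**Proof.** Order the indices and the terms. Write $\tau\langle J,b\rangle$ for the result of subtracting $1$ from the coordinates that precede $b$ and lie outside $J$.

Given $r_1,\dots,r_B$, run the following process from $J_0=\emptyset$. Step $l$ *succeeds* if $g_{r_l}(\tau)=1$ and $g_{r_l}(\tau^{J_{l-1}})=0$. In that case, let $b_l$ be the last index such that $g_{r_l}(\tau\langle J_{l-1},b_l\rangle)=1$, and let $T_l$ be the first term true there. Form $J_l$ by adding the indices of $T_l$ to $J_{l-1}$. By construction, $b_l\notin J_{l-1}$, and

$(*)$ lowering coordinate $b_l$ of $\tau\langle J_{l-1},b_l\rangle$ makes $g_{r_l}$ false.

Hence $T_l$ mentions $b_l$, the $b_l$ are distinct, and $T_l$ mentions no $b_m$ with $m>l$.

If no suitable $J$ exists, then independent uniform $r_1,\dots,r_B$ make every step succeed with probability at least $\varepsilon^B$. So it suffices to fix $r_1,\dots,r_B$ and bound the probability that all steps succeed by $p^B(wB+1)^{2B}$.

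For a successful $\tau$, let $\mathrm{Up}(\tau)$ consist of the vectors obtained by increasing coordinates $b_1,\dots,b_B$ by arbitrary nonnegative amounts. The geometric law gives $\Pr[\mathrm{Up}(\tau)]=p^{-B}\Pr[\tau]$. We show how to recover $\tau$ from any $\theta\in\mathrm{Up}(\tau)$ using $2B$ hints, each with $wB+1$ possible values. Summing over $\tau$ then gives the bound.

A hint either says "done", or *exposes* an index $b_m$ by giving $m$ and a position in the current term. At stage $l$ the decoder knows $J=J_{l-1}$, as well as $b_m$ and $\tau_{b_m}$ for $m<l$. Let $\theta'$ be $\theta$ with those coordinates restored, and with every exposed $b_m$, $m>l$, set to $-\infty$. Update $\theta'$ after each hint.

*While $b_l$ is unexposed*, take the last $b$ with $g_{r_l}(\theta'\langle J,b\rangle)=1$, and the first term $T$ true there. The term $T_l$ shows that $b$ exists and $b\ge b_l$. If $T$ mentioned no unexposed $b_m$, it would be true at $\tau\langle J,b\rangle$ without mentioning $b_l$, contradicting $(*)$. So a hint exposes a new index.

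*Once $b_l$ is exposed*, replace coordinate $b_l$ of $\theta'\langle J,b_l\rangle$ by the least $\alpha\ge-1$ that makes $g_{r_l}$ true. Let $T$ be the first true term. The term $T_l$ shows that $\alpha\le\tau_{b_l}$. If $T$ mentions an unexposed $b_m$, expose it and repeat.

Otherwise $T$ is also true after the same replacement in $\tau\langle J,b_l\rangle$. Then $(*)$ gives $\alpha=\tau_{b_l}$. Both $T$ and $T_l$ are now true at both vectors, so $T=T_l$. The hint "done" ends the stage, with $\tau_{b_l}$ and $J_l$ known.

Altogether there are $B$ exposures and $B$ hints "done". ◀

## 4 The Oracle and Hardness of Learning

Fix $k$ and $\eta$. Put $C=2^{\lceil1/\eta\rceil}$ and $s_j=2^{C^j}$ for $j\ge0$, so that $s_{j+1}=s_j^C$.

The random set $F$ has an independent *component* for each $n\ge3$ and $1\le d\le n$. For a given component, put
$$i=\max\{j:s_j<n\},\qquad e=i+d,\qquad S=s_{e+1}\ge n^{C^d}.$$
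The levels $j$ with $i<j\le e$ are *active* for it.

**Locks.** Let $\mu_j=11C^j$ and $M_j=2^{\mu_j}=s_j^{11}$. Put
$$\ell=2^d\mu_e\le 11(2C)^d\log n.$$
Start with $D_i=\{1,\dots,\ell\}$. For each active $j$, cut $D_{j-1}$ into consecutive groups of $\mu_j$ elements. Their number is even. The odd-numbered groups are the *runs of level $j$*, and the union of the others is $D_j$. The remaining set $D_e$, which contains $\ell$, is a single run of level $e+1$.

A *lock* is a pair $b=(x,y)$ with $x\in\{0,1\}^n$ and $y\in\{0,1\}^{\min R-1}$ for some run $R$. It has the level of $R$. Locks receive independent keys. At an active level $j$, draw $\tau_b$ geometrically with parameter $s_j^{-9}$, and let the key be the $\mu_j$-bit expansion of $\min\{\tau_b,M_j-1\}$. At level $e+1$, the key is a uniform $\mu_e$-bit string.

**Cells.** A *cell* is a pair $(x,z)$ with $x\in\{0,1\}^n$ and $1\le|z|\le\ell$. It *meets* the lock $(x,y)$ if $y$ is a proper prefix of $z$. It *completes* that lock if, in addition, $|z|\ge\max R$.

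At each lock it meets, compare the bits of $z$ in positions $R$ lexicographically with equally many leading bits of the key. The cell is *below*, *tied* or *above* there. Order these locks first by level and then by position. The cell is *full* if it is tied everywhere, or is below at the first untied lock. Otherwise it is *empty*.

For each $x$ there is a unique $\pi_x\in\{0,1\}^\ell$ such that $(x,\pi_x)$ is tied everywhere. If $u$ is a proper prefix of $\pi_x$, then $(x,u1)$ is full exactly when $u1$ is a prefix of $\pi_x$. So $\ell$ adaptive fullness tests determine $\pi_x$. Let $L_{n,d}(x)$ be its last bit.

**Trees.** Put $\kappa_e=S^{3k+20}$, and $\kappa_{j-1}=\kappa_j^{3k+5}$ for active $j$. Each cell has a complete $\kappa_i$-ary tree of height $k$. At each internal node $v$, independently, make the following choices.

- Let $\Gamma_i(v)$ be all its children. For active $j$, choose a uniform $\kappa_j$-element subset $\Gamma_j(v)\subseteq\Gamma_{j-1}(v)$.
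- Choose $a(v)\in\Gamma_e(v)$ uniformly.
- For each active $j$, choose a fresh uniform $a_j(v)\in\Gamma_j(v)$.

A root has value $0$ if its cell is full, and value $1$ otherwise. A child $u$ of $v$ has value $1$ exactly when $v$ has value $0$ and $u=a(v)$. Each internal node is therefore the NOR of its children, so fullness is a $\Sigma_k$ predicate of the leaves.

The *state* $X_v$ of $v$ is its child of value $1$, or $\bot$ if there is none. Flipping the value of a node, and propagating downward, flips exactly one leaf.

Give the leaves distinct, efficiently computable addresses. Within a component these have a common length, at least $n+\ell$ and at most $O(n+\ell+k\log\kappa_i)$. The set $F$ consists of the addresses of leaves of value $1$.

**Imitations.** All cells are *$i$-hidden*. For active $j$, a cell is *$j$-hidden* if it is tied at all locks of level at most $j$ and completes some lock of level $j$. A root is $j$-hidden if its cell is. A child $u$ of $v$ is $j$-hidden if $v$ is and $u\in\Gamma_j(v)$. These sets shrink as $j$ grows.

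For $j\ge1$, define $F_j$ on each component as follows. It is empty if $j\le i$, and equals $F$ if $j>e$. If $j$ is active, declare all $j$-hidden cells empty, use $a_j(v)$ in place of $a(v)$ at $j$-hidden nodes, and recompute the leaves.

Let $\mathcal K_j$ record, in each component where $j$ is active:

- the keys (and the $\tau_b$) of level at most $j$;
- all $\Gamma_{j'}(v)$ and $a_{j'}(v)$ with $j'\le j$;
- $a(v)$ for nodes $v$ that are not $j$-hidden.

It records everything about components with $j>e$, and nothing about those with $j\le i$.

▶ **Lemma 4.1.** *$\mathcal K_j$ determines $F_1,\dots,F_j$. In a component where $j$ is active, it also determines which nodes are $j$-hidden and the value in $F$ of every other node.*

**Proof.** Hiddenness is defined from recorded data. A cell that is not $j$-hidden is either untied at a lock of level at most $j$, or is too short to meet a lock of higher level. Its fullness is therefore determined. A child of a hidden node that is not itself hidden has value $0$. Below a node that is not hidden, every $a(v)$ is recorded. The imitations use only these data and the $a_{j'}$. ◀

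Conditioning on $\mathcal K_j$ leaves the higher keys, and the remaining choices inside $\Gamma_j(v)$ at $j$-hidden nodes, independent with their original laws.

**Helpers.** Inductively, let $A_{<j}=\{1^{s_{j'}}0y:1\le j'<j,\ y\in A_{j'}\}$. Let $A_j$ consist of the triples $\langle N,x,1^t\rangle$ such that machine $N$, with oracle $F_j\oplus A_{<j}$, accepts $x$ in space $t$, counting the query tape. Our oracle is
$$O=F\oplus\bigcup_j A_{<j}.$$
A circuit of size at most $s_j$ cannot reach $A_j$ or any later helper.

▶ **Lemma 4.2.** *With probability $1$, the following holds for all large $n$ and all $d\le n$. For $\sigma=\min\{S,2^{n/5}\}$, no $O$-oracle circuit of size at most $\sigma$ agrees with $L_{n,d}$ on more than a $1/2+1/\sigma$ fraction of inputs.*

**Proof.** Condition on all other components and on $\mathcal K_e$. This fixes every helper that the circuit can reach. It also fixes the set $Y$ obtained from $F$ by zeroing the $e$-hidden leaves of this component. The bits $L_{n,d}(x)$ remain independent and uniform, since they come from distinct keys of level $e+1$.

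Let $\mathcal H$ consist of the functions computed by circuits of size at most $\sigma$ when $F$ is replaced by $Y$, altered on at most $2\sigma$ strings of length at most $\sigma$. This is a fixed family of size $2^{O(\sigma^2)}$. By Hoeffding's inequality, each member has agreement above $1/2+1/(2\sigma)$ with probability at most
$$\exp(-2^n/(2\sigma^2))\le\exp(-\sigma^3/2).$$

Next condition on everything except $a(v)$ at the $e$-hidden nodes of height $1$. The set $F\setminus Y$ consists of the leaves $a(v)$ for those nodes that have value $0$. Apply Lemma A.3 with these leaves as the marks. Let $Q$ be the circuit's queries when the marks in $J$ are added to $Y$, and take
$$p=1/\kappa_e,\qquad w=\sigma,\qquad\varepsilon=1/(2\sigma),\qquad B=\lceil2\sigma\rceil.$$
A computation that queries no other mark is unchanged under $F$. Thus, except with probability $2^{-2\sigma}$, a given circuit is $1/(2\sigma)$-close to a member of $\mathcal H$.

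Union bounds over circuits and over $\mathcal H$ give total failure probability $O(2^{-\sigma})$. As $\sigma\ge n$ for large $n$, the Borel–Cantelli lemma applies. ◀

## 5 Learning $\Sigma_k/\mathsf{poly}$

A *patch* $P$ assigns membership bits to finitely many strings, and $W[P]$ is the set $W$ overwritten by $P$. At level $j$, write $c^W$ for the function computed by $c$ with oracle $W\oplus A_{<j}$. Distances between functions are measured over uniform inputs.

▶ **Lemma 5.1.** *With probability $1$, the following holds for all large $j$, with $s=s_j$. Every $\Sigma_k$-circuit $c$ of size at most $s$ has a patch $P$, on at most $s^{3k+15}$ strings of length at most $s$, such that $c^F$ and $c^{F_j[P]}$ are $1/s$-close.*

Fix a large $j$. Until the end of the proof of Lemma 5.1, circuits have size at most $s$, and patches concern strings of length at most $s$.

Call a component *relevant* if $j$ is active for it and its addresses have length at most $s$. Elsewhere, $F$ and $F_j$ agree on all strings of length at most $s$. Condition on the irrelevant components and on $\mathcal K_{j-1}$. This fixes $A_{<j}$.

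The relevant components have fewer than $2^{s+1}$ locks, and fewer than $2^{s+1}$ nodes at each height. Call their $(j-1)$-hidden nodes *live*. All other leaves have fixed values. We write $\kappa$ for the value of $\kappa_j$ in the component under discussion. Always $\kappa\ge s^{3k+20}$.

We pass from $F$ to $F_j$ in $k$ steps. Obtain $W_k$ from $F$ by emptying the $j$-hidden cells. For $h=k-1,\dots,1$, obtain $W_h$ from $W_{h+1}$ by using $a_j$ in place of $a$ at the $j$-hidden nodes of height $h$. Then $W_1$ agrees with $F_j$ on strings of length at most $s$.

▶ **Lemma 5.2.** *Except with probability $2^{-\Omega(s)}$, every $c$ has a patch $P$ of size at most $s^{18}$ such that $c^F$ and $c^{W_k[P]}$ are $3/s^2$-close.*

**Proof.** An *atom* is a statement $[X_v=u]$, where $v$ is live and $u\in\Gamma_j(v)$. Put $t=4s$.

*Step 1: reduction to DNFs.* At stage $h$, reveal $\Gamma_j$ at heights at most $h$, and $a$ at heights below $h$. Any assignment of states $X_v\in\Gamma_j(v)\cup\{\bot\}$ to the live nodes of height $h$ then determines all leaves. We maintain the following invariant.

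> For every $c$, every input, and every setting of its outer quantified strings, the subformula with the $h-1$ innermost quantifiers has a depth-$t$ decision tree over atoms of height $h$, valid for all such assignments.

For $h=1$ this holds because every leaf is an atom or a constant.

Suppose it holds for some $h<k$. A subformula with $h$ quantifiers, or its negation, is a disjunction of decision-tree paths. Discard the unsatisfiable paths. Since $t<\kappa$, each remaining path permits a value other than $\bot$ for every variable, as Lemma A.2 requires.

The live nodes of height $h$ are partitioned into the sets $\Gamma_{j-1}(v^+)$, where $v^+$ ranges over their parents. Let $U$ be the union of the sets $\Gamma_j(v^+)$. By Lemma A.1, we may assume $U\subseteq U^*$, where $U^*$ includes each of these nodes independently with probability $\kappa^{-3}$.

Fix $X_v=a(v)$ outside $U^*$. These values are independent and uniform in $\Gamma_j(v)$. By Lemma A.2, except with probability $2^{-t}$, the subformula has a tree reading at most $t$ states in $U^*$.

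Now reveal all $a(v)$ at height $h$. Whatever the states at height $h+1$, a node $v\notin U$ has state $a(v)$, and the state of a node $v\in U$ is determined by the atom $[X_{v^+}=v]$. This gives the invariant for $h+1$. There are at most $k2^{2s+2}$ subformulas in total, so the overall failure probability is $2^{-\Omega(s)}$.

At stage $k$, the outer existential quantifier gives a width-$t$ DNF $f_{c,r}$ over root atoms that computes $c(r)$ for all root states. Fix everything revealed so far, and the keys of level above $j$. The level-$j$ variables $\tau_b$ and the choices $a(v)\in\Gamma_j(v)$ at live roots are still independent. Let $X$ be the actual assignment of root states.

*Step 2: preserving accepted inputs.* Say that a $j$-hidden cell, and its root, *belongs* to the last level-$j$ lock it completes. At most $\ell M_j\le s^{12}$ cells belong to one lock. Indeed, such a cell is determined by its length and its bits in the next $\mu_j$ positions of $D_j$. Ties at levels at most $j$ force all its other bits after the lock's prefix.

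A set $J$ of locks *serves* $r$ if either $f_{c,r}(X)=0$, or $f_{c,r}$ has a term, true under $X$, in which every $j$-hidden root with an unnegated atom belongs to a lock in $J$. Let $E_c$ be the event that no $J$ of size at most $8s^3$ serves all but a $2/s^2$ fraction of inputs. Let $G$ be the event that all relevant level-$j$ variables satisfy $\tau_b<M_j$. Then $\Pr[\neg G]\le2^{s+1}\exp(-s^2)$. We bound $\Pr[E_c\cap G]$.

First, fullness of a live cell is a threshold DNF in $\tau$. Suppose the cell meets the level-$j$ locks $b_1,\dots,b_m$, in order. Its bits at $b_l$ specify an interval $[\alpha_l,\alpha'_l)$ of keys. For each $l$ with $\alpha'_l<M_j$, include the term
$$\tau_{b_1}\ge\alpha_1\ \wedge\dots\wedge\ \tau_{b_{l-1}}\ge\alpha_{l-1}\ \wedge\ \tau_{b_l}\ge\alpha'_l.$$
If the higher locks would declare the cell full, also include $\bigwedge_l(\tau_{b_l}\ge\alpha_l)$. The width is at most $\ell\le s$.

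On $G$, this formula can hold at $\tau^J$ for a $j$-hidden cell only if the cell belongs to a lock in $J$. This is because only the last term can hold, and at a completed lock it requires the exact value $\alpha_l=\tau_{b_l}$.

Call a term of $f_{c,r}$ *spoiled* if it negates an atom $[X_v=a(v)]$. Once all $a(v)$ are fixed, an unspoiled term is either always false or says that certain cells, at most $t$ of them, are full. The disjunction of the unspoiled terms is thus a threshold DNF $g_r$ of width $4s^2$. Apply Lemma 3.1 with $p=s^{-9}$, $B=2s$ and $\varepsilon=s^{-2}$. Except with probability $(81/s)^{2s}\le2^{-2s}$, some $J$ of size at most $8s^3$ satisfies
$$\Pr_r[g_r(\tau)\ne g_r(\tau^J)]\le s^{-2}.\tag{1}$$
On $G$, this $J$ serves every $r$ with $g_r(\tau^J)=1$.

The event $E_c\cap G$ depends only on $\tau$ and on $a(v)$ at full roots. Fix these so that the event holds, and choose a true term for each accepted $r$. Over the choices $a(v)$ at empty roots, each chosen term is spoiled with probability at most $t/s^{20}$.

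By Markov's inequality, with probability at least $1/2$ the chosen term is spoiled for at most an $s^{-2}$ fraction of inputs. In that case a set $J$ satisfying (1) would contradict $E_c$. Hence $\Pr[E_c\cap G]\le2\cdot2^{-2s}$. Except with probability $2^{-\Omega(s)}$, no $E_c$ occurs.

*Step 3: preserving rejected inputs.* Condition on $\tau$, and on $a(v)$ at roots that are not $j$-hidden. This fixes the assignment $Y$ obtained from $X$ by setting all $j$-hidden roots to $\bot$.

Consider any assignment $Z$ that differs from $Y$ on at most $8s^{15}$ roots. There are $2^{O(s^{16})}$ choices. For a set $I$ of full $j$-hidden roots, let $Z_I$ be $Z$ with the states on $I$ copied from $X$.

Apply Lemma A.3, marking the atom $[X_v=a(v)]$ at each full $j$-hidden root. Let $Q$ consist of the atoms in the first term of $f_{c,r}$ true under $Z_I$, and be empty if there is none. Take $p=s^{-20}$, $w=t$, $\varepsilon=s^{-2}$ and $B=s^{17}$. The failure probability is at most $2^{-s^{17}}$, so we can take a union bound over $c$ and $Z$.

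Given $c$, take $J$ from Step 2, and let $Z$ be $Y$ with the roots belonging to $J$ restored. Take the resulting $I$. Then $Z_I$ is obtained from $X$ by making some marked atoms false, all outside $I$ and outside the roots belonging to $J$.

If $J$ serves $r$ and $X$ accepts $r$, then $Z_I$ accepts $r$. Conversely, for all but an $s^{-2}$ fraction of inputs, the first term true under $Z_I$ avoids the changed atoms, and so is true under $X$. The distance is therefore at most $3/s^2$.

Restoring a root changes at most one leaf. So $Z_I$ corresponds to $W_k[P]$, with $|P|\le8s^{15}+s^{17}\le s^{18}$. ◀

▶ **Lemma 5.3.** *Let $1\le h<k$ and $18\le\beta\le3k+12$ be integers. Except with probability $2^{-\Omega(s)}$, for every $c$ and every patch $P$ of size at most $s^\beta$, there is a patch $P'$ of size at most $s^{\beta+3}$ such that $c^{W_{h+1}[P]}$ and $c^{W_h[P']}$ are $1/s^2$-close.*

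**Proof.** Let $V$ consist of the live nodes of height $h$ that have a $j$-hidden parent and have value $0$ in $W_{h+1}$. Let $U\subseteq V$ be the $j$-hidden ones. Passing to $W_h$ changes, at height $h$, only states in $U$.

Condition on the following data:

- which nodes of height $h+1$ are $j$-hidden;
- the values in $W_{h+1}$ at height $h$, and the sets $\Gamma_j$ at height $h$;
- the choices $a(v)$ at heights at most $h$, for $v\notin V$.

The states $a(v)$, $v\in V$, remain independent and uniform in $\Gamma_j(v)$. Every leaf depends on at most one of them.

The set $U$ is independent of these states. To find its law, consider a $j$-hidden parent $v^+$. If it has value $1$, its children's values reveal nothing about $\Gamma_j(v^+)$. If it has value $0$, they reveal only the element $a_j(v^+)$, which is outside $V$. So, independently under each parent, $U$ is a uniform subset of fixed size at most $\kappa$ among at least $\kappa^{3k+5}-1$ nodes of $V$.

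By Lemma A.1, we may assume $U\subseteq U^{k+1}$, where
$$V=U^0\supseteq U^1\supseteq\dots\supseteq U^{k+1}$$
and each set keeps the elements of its predecessor independently with probability $\kappa^{-3}$. The coupling is independent of the states.

Put $t=s^{\beta+2}$. With its quantified strings fixed, the patched circuit reads at most $s$ states. Apply Lemma A.2 once for each quantifier, from the inside out. In round $l$, fix the states in $U^{l-1}\setminus U^l$, and discard the branches labelled $\bot$.

There are $2^{O(s^{\beta+1})}$ choices of circuit, patch and subformula, and each fails with probability at most $2^{-t}$. We may therefore assume that, for all $c$, $P$ and $r$, the output has a depth-$t$ tree in the states on $U^k$, valid whenever none of them is $\bot$.

Fix $U^k$ and all states. Let $Q(r)$ be the nodes that the tree reads on the actual states. Apply Lemma A.3 with singleton blocks, the nodes of $U^{k+1}$ as marks, $w=B=t$ and $\varepsilon=s^{-2}$. Its failure probability is at most $2^{-t}$. After another union bound, every pair $(c,P)$ has a set $J$ of fewer than $t$ nodes such that $Q(r)$ avoids $U\setminus J$ for all but an $s^{-2}$ fraction of inputs.

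Starting from $W_h$, restore the states on $J$, which changes at most two leaves each, and then apply $P$. This defines $P'$, of size at most $s^\beta+2t\le s^{\beta+3}$. On the inputs just described, the tree follows the same path as before. ◀

**Proof of Lemma 5.1.** Apply Lemma 5.2, and then Lemma 5.3 for $h=k-1,\dots,1$. The final patch has size at most $s^{3k+15}$, and the distance is at most $(k+2)/s^2\le1/s$. The failure probabilities $2^{-\Omega(s_j)}$ are summable, so Borel–Cantelli applies. ◀

**Proof of Theorem 1.2.** Fix an outcome satisfying Lemmas 4.2 and 5.1, the latter for all $j\ge j_0$.

*The learner.* Let $m\ge n$ bound the sizes of the concepts and of the sampler $D$. For a concept $c$, define a $\Sigma_k$-circuit $c^*(r,l)$, where $l$ has $\lceil\log(n+1)\rceil$ bits. It outputs $c(D(r))$ if $l=0$, the $l$-th bit of $D(r)$ if $1\le l\le n$, and $0$ otherwise. Its size is bounded by a fixed polynomial in $m$.

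Choose the least $j\ge j_0$ such that $s=s_j$ exceeds both this bound and $4(n+1)/\varepsilon$. Since $s_{j+1}=s_j^C$, we have $s=\mathsf{poly}(m,1/\varepsilon)$.

Take the patch $P$ given by Lemma 5.1 for $c^*$. For all but an $\varepsilon/2$ fraction of seeds $r$, both the sample and its label are the same under $F$ and $F_j[P]$. Hence $c^{F_j[P]}$ is $\varepsilon/2$-close to $c^O$ over the true example distribution.

The learner minimizes empirical error over all pairs $(c,P)$ within the stated size bounds. There are $2^{\mathsf{poly}(s)}$ pairs. By Hoeffding's inequality, $\mathsf{poly}(s,\log(1/\delta))$ examples suffice to come within $\varepsilon/2$ of the best pair with probability $1-\delta$.

Both the minimization and the evaluation of $c^{F_j[P]}$ take polynomial space relative to $F_j\oplus A_{<j}$. Queries to $A_j$ therefore let the learner find the pair in polynomial time and output a polynomial-size $O$-oracle circuit for it.

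*The hard language.* Let $d(n)$ be the largest $d$ with $11(2C)^d\lceil\log n\rceil\le q(n)$. For large $n$ we have $1\le d(n)=O(\log n)$, so the addresses in component $(n,d(n))$ have polynomial length. Let $L$ agree with $L_{n,d(n)}$ at these lengths, and be empty at the finitely many others. Finding $\pi_x$ takes $\ell\le q(n)$ fullness tests, so $L\in\mathsf P^{\Sigma_k[q]}$ relative to $O$.

Our choice of $C$ gives $C\ge(2C)^{1-\eta}$. With $\gamma=1/(44C)$, it follows that
$$S\ge n^{C^{d(n)}}\ge n^{\gamma(q(n)/\log n)^{1-\eta}}.$$
Lemma 4.2 completes the proof. ◀

## A Preliminaries

### A.1 Circuits and Learnability

The *size* of an oracle circuit is the length of its binary description. There are fewer than $2^{m+1}$ circuits of size at most $m$. Each has at most $m$ inputs and makes at most $m$ queries, of length at most $m$.

A *$\Sigma_k$-circuit* has the form $c(r)=\exists y_1\forall y_2\cdots V(r,y_1,\dots,y_k)$, where $V$ is an oracle circuit whose size is that of $c$. Polynomial-size families of these define $\Sigma_k/\mathsf{poly}$.

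An *agnostic learner* receives $n$, a size bound $m\ge n$, parameters $\varepsilon,\delta$, and independent examples from a distribution on $\{0,1\}^n\times\{0,1\}$. With probability at least $1-\delta$, it outputs an oracle circuit whose error is at most $\varepsilon$ more than that of the best concept of size at most $m$. Polynomial time means $\mathsf{poly}(m,1/\varepsilon,1/\delta)$.

Learning *over samplable distributions* means that this holds whenever the marginal on $\{0,1\}^n$ is generated from uniform bits by an unknown oracle circuit of size at most $m$. This includes ordinary learning over the uniform distribution.

### A.2 Random Restrictions

▶ **Lemma A.1.** *Let $U$ be a uniform subset of fixed size at most $\kappa$ in an $N$-element set, and let $pN\ge2\kappa$. It can be coupled with a set $U^*$, containing each element independently with probability $p$, so that $\Pr[U\not\subseteq U^*]\le\exp(-\kappa/4)$.*

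**Proof.** Draw $U^*$. If it has at least $\kappa$ elements, choose $U$ uniformly inside it. Otherwise choose $U$ uniformly in the whole set. Symmetry gives the right law, and the Chernoff bound gives the estimate. ◀

We use this independently in fewer than $2^{s+1}$ blocks, with $\kappa\ge s^{20}$, so the total failure probability is $2^{-\Omega(s)}$.

The next lemma is a large-alphabet form of Håstad's switching lemma [2], proved by Razborov's encoding method [6]. The proof of Lemma 3.1 also draws on that method, and on its use for monotone set systems in [1].

▶ **Lemma A.2.** *Let each variable $X_v$ range over $\Gamma_v\cup\{\bot\}$, where $|\Gamma_v|=\kappa_v\ge\kappa\ge2$. Let $f$ be a disjunction of terms, each imposing conditions $X_v\in E_v$ on at most $t$ variables, with $E_v\cap\Gamma_v\ne\emptyset$. Independently leave each $X_v$ free with probability $\kappa_v^{-3}$, and otherwise fix it uniformly in $\Gamma_v$. Except with probability $(4t/\kappa)^t$, the restricted function has a decision tree reading at most $t$ variables, valid also when free variables take the value $\bot$.*

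**Proof.** Use the tree that repeatedly takes the first term not yet falsified and reads all its unread free variables. It stops when a term is satisfied or all are falsified.

Suppose that under a restriction $\rho$ some path reads at least $t$ variables. Take the first $t$ variables on the first such path, grouped by the terms that caused them to be read. Extend $\rho$ to $\rho'$ by giving each of them the first value in $\Gamma_v$ that its term permits.

The first of these terms is the first term not falsified by $\rho'$. For each variable in its group, supply as a hint its position in the term, whether it ends the group, and its answer on the path. Substituting these answers makes the next term identifiable in the same way. Continuing recovers $\rho$.

Each such variable contributes a factor $\kappa_v/(\kappa_v^3-1)$ to $\Pr[\rho]/\Pr[\rho']$. Summed over its $\kappa_v+1$ possible answers, this is at most $2/\kappa$. There are $2t$ choices for its position and flag. So the restrictions mapped to a given $\rho'$ have total probability at most $(4t/\kappa)^t\Pr[\rho']$. Sum over $\rho'$. ◀

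### A.3 Avoiding Sparse Marks

▶ **Lemma A.3.** *Suppose that objects are arranged in disjoint blocks. Independently in each block $b$, a random outcome $\xi_b$ marks at most one object, and each object is marked with probability at most $p$. Objects outside the blocks are never marked. For each $r$ in a finite set, each set $J$ of blocks, and each outcome $\xi_J$, let $Q(r,J,\xi_J)$ be a set of at most $w$ objects.*

*Then, except with probability $(wp/\varepsilon)^B$, there is $J$ with $|J|<B$ such that, for all but an $\varepsilon$ fraction of $r$, the set $Q(r,J,\xi_J)$ contains no mark from a block outside $J$.*

**Proof.** Draw $r_1,\dots,r_B$ independently and uniformly, and start with $J=\emptyset$. Step $l$ succeeds if $Q(r_l,J,\xi_J)$ contains a mark from a new block. In that case, add the block of the first such mark to $J$. If the conclusion fails, all steps succeed with probability at least $\varepsilon^B$.

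Now fix $r_1,\dots,r_B$, and fix the position of the mark in each successive set $Q$. There are at most $w^B$ choices of positions. Each step then tests one specified object in a block whose outcome has not been examined, so all tests pass with probability at most $p^B$. Comparing the two bounds proves the lemma. ◀
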